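\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\one}{\mathbf{1}}

\title{What Interaction Audits See: The Hierarchy Theorem by Transposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Fried's hierarchy theorem (2026) identifies what the size-aggregated mixed
differences of order at most $d$ reveal about an $n$-player cooperative game. They
span the functionals of degree at most $d$ on each slice of Harsanyi dividends, a
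space of dimension $\sum_{s=1}^n\binom{n}{\min(d,s,n-s)}$. The original proof uses
three lemmas to reduce the statement to Gottlieb's rank theorem, which it quotes.
We give a self-contained proof, for all $n,d\ge1$, from two one-line identities and
the equality of row rank and column rank. The key is that degree and coalition size
can be exchanged whenever their sum is at most $n$. The dimension of the semivalue
kernel and the manipulation threshold $2d+2$ follow. Separately, one limit reproves
that the positive weighted Shapley values jointly determine the game.
\end{abstract}

\section{Introduction}

An auditor examines every group of at most $d$ players and learns how the group
interacts, on average, with outside coalitions of each size. How much has the
auditor learned about the synergies of the $s$-player coalitions? The hierarchy
theorem, the central result of Fried \cite[Theorem~5.4]{Fried}, gives a curious
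answer. For every $s$ between $d$ and $n-d$, the auditor learns exactly $\binom nd$
independent numbers, although the number of synergies varies greatly with $s$.

This note explains the answer by a symmetry. Form the table that records which
$d$-sets are disjoint from which $s$-sets. Its rows span the polynomials of degree
at most $d$ on the $s$-sets, which is what the auditor sees. Disjointness is
symmetric, so its columns span the polynomials of degree at most $s$ on the
$d$-sets. Since $s\ge d$, these are all functions on the $d$-sets. The rank of the
table is therefore $\binom nd$.

\textbf{Earlier proofs, and what is borrowed.} The case $d=1$ is the classical
description of what semivalues detect \cite{KW,ADG,HLJS}. For general $d$, the proof
in \cite{Fried} has four parts: a M\"obius computation, a triangular change of
variables, a count showing that the orders are nested, and Gottlieb's theorem
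\cite{Gottlieb} that set-inclusion matrices have full rank in characteristic zero.
The last part carries the difficulty and is proved there only for singletons. A
sequel \cite[Theorem~7.1]{Fried2} obtains a representation-theoretic version for
multichoice games from the branching rule and Schur--Weyl duality.

The missing rank statement can be supplied in several ways: by a block-matrix
recurrence on $n$ \cite{deCaen}, by the commutation relation for raising and
lowering operators together with positivity \cite[Ch.~4]{Stanley}, by harmonic
polynomials \cite{FM}, or by symmetric-group modules \cite{Jolliffe}. A short
Pascal-type induction for the lower bound appears, in a modular setting, in
\cite[Lemma~4.4]{ABSS}; the elementary facts \eqref{eq:easy} below amount to its
base case. Closest to our argument is one from design theory (see
\cite[Ch.~6]{GM}). It shows that inclusion and disjointness matrices have the same
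row space, deduces that the square inclusion matrix is invertible, and factors that
matrix through the rectangular one. We owe the use of disjointness to this argument.
Reading a single matrix in both directions lets us drop the inclusion matrices, the
square case and the factorization. That shortcut may well be folklore, and we claim
no priority for the rank statement it yields.

\textbf{What this note simplifies.} The theorems are those of \cite{Fried}; the
contribution is in the proofs.
\begin{enumerate}
\item \emph{The span} (Lemma~\ref{lem:span}). One generating function, checked on
unanimity games, replaces the first two lemmas of the original proof. The identity
is a form of a known formula for multilinear extensions \cite{Owen,GMR}.
\item \emph{The dimension} (Lemma~\ref{lem:swap} and Theorem~\ref{thm:main}). This
is the main saving. In \cite{Fried} the nesting count prepares the appeal to
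Gottlieb's theorem. We make the same count on absent players instead of present
ones. It then applies to rows and columns alike, and no rank theorem is left to
quote or to prove.
\item \emph{The weighted values} (Theorem~\ref{thm:weighted}). An explicit limit
formula for $v(S)$ replaces the residue argument of \cite[Theorem~7.1]{Fried}.
\end{enumerate}
Section~\ref{sec:consequences} derives the semivalue characterization and the
manipulation thresholds. We do not revisit the results of \cite{Fried} on regular
games or its computations.

\subsection{Conventions}
The player set is $[n]=\{1,\dots,n\}$ with $n\ge1$. We write $V_n$ for the real
vector space of games, that is, of functions $v\colon2^{[n]}\to\R$ vanishing at
$\varnothing$. The proofs use only elementary linear algebra; citations are for
credit.

\section{Preliminaries}\label{sec:prelim}

The unanimity games $u_W(S)=\one[W\subseteq S]$, $W\ne\varnothing$, are triangular
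with respect to inclusion and so form a basis of $V_n$. The coordinates in
$v=\sum_W\delta_Wu_W$ are the \emph{Harsanyi dividends} of $v$; put
$\delta_\varnothing=0$. For disjoint $S,T\subseteq[n]$, the mixed difference is
$\Delta_Tv(S)=\sum_{U\subseteq T}(-1)^{|T\setminus U|}v(S\cup U)$. We compare two
families of linear functionals on $V_n$, the \emph{audits} and the \emph{inclusion
pairings}:
\[
A_T(k)(v)=\sum_{\substack{|S|=k\\ S\cap T=\varnothing}}\Delta_Tv(S),
\qquad
E_{T,s}(v)=\sum_{\substack{|W|=s\\ W\supseteq T}}\delta_W .
\]
Here $0\le k\le n-|T|$ and $0\le s\le n$, and $|T|$ is called the \emph{order}.

Let $X_b$ be the set of $b$-subsets of $[n]$, the \emph{size-$b$ slice}, and put
\[
x_i(W)=\one[i\in W],\qquad x_T=\prod_{i\in T}x_i,\qquad y_T=\prod_{i\in T}(1-x_i).
\]
For $a\ge0$, let $P(a,b)$ be the space of functions on $X_b$ given by polynomials of
degree at most $a$ in $x_1,\dots,x_n$, and let $r(a,b)=\dim P(a,b)$. Since
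$x_i^2=x_i$, this space is spanned by the $x_T$ with $|T|\le a$. Since the
substitution $x_i\mapsto1-x_i$ preserves degree, it is also spanned by the $y_T$ with
$|T|\le a$. Moreover,
\begin{equation}\label{eq:easy}
r(a,b)=r(a,n-b),
\qquad\text{and}\qquad
r(a,b)=\binom nb\ \text{ if }a\ge b .
\end{equation}
The first holds because the same substitution exchanges $X_b$ with $X_{n-b}$. The
second holds because, for $W\in X_b$, the function $x_W$ on $X_b$ is the indicator
of the point $W$.

For $s\ge1$ we identify a function $f$ on $X_s$ with the functional
$v\mapsto\sum_{|W|=s}f(W)\delta_W$. As the dividends are coordinates, $V_n^*$ is
then the direct sum of the function spaces on $X_1,\dots,X_n$. The function $x_T$ on
$X_s$ becomes $E_{T,s}$. Hence
\begin{equation}\label{eq:P}
P(d,s)=\spn\{E_{T,s}:|T|\le d\},
\end{equation}
which is how \cite{Fried} defines the \emph{degree-$\le d$ subspace of the size-$s$
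dividend slice}.

\section{The hierarchy theorem: exchanging degree and size}\label{sec:hierarchy}

Two things must be established: which space the audits span, and how large it is.
Each takes one identity.

\begin{lemma}[span]\label{lem:span}
Let $T\subseteq[n]$ and $t=|T|$. As polynomials in $z$ with coefficients in $V_n^*$,
\begin{equation}\label{eq:gf}
\sum_{k=0}^{n-t}A_T(k)\,z^k=\sum_{s=t}^{n}E_{T,s}\,z^{s-t}(1+z)^{n-s}.
\end{equation}
Consequently $\{A_T(k)\}_k$ and $\{E_{T,s}\}_s$ have the same span.
\end{lemma}

\begin{proof}
Evaluate both sides at $u_W=\prod_{i\in W}x_i$. Differencing in player $i$ removes
the factor $x_i$ if it is present and gives zero otherwise. So if $T\not\subseteq W$,
both sides vanish. If $T\subseteq W$, then
$\Delta_Tu_W(S)=\one[W\setminus T\subseteq S]$, and the left side is
\[
\sum_{W\setminus T\,\subseteq\,S\,\subseteq\,[n]\setminus T}z^{|S|}
=z^{|W|-t}(1+z)^{n-|W|},
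\]
which is the right side. The polynomials $z^{s-t}(1+z)^{n-s}$, $t\le s\le n$, have
distinct lowest powers of $z$, so they form a basis of the polynomials of degree at
most $n-t$. Thus the two families are the coordinates of one polynomial in two
bases, and each is a linear combination of the other.
\end{proof}

\begin{lemma}[exchange]\label{lem:swap}
If $a,b\ge0$ and $a+b\le n$, then $r(a,b)=r(b,a)$.
\end{lemma}

\begin{proof}
Consider the matrix with entries $\one[T\cap W=\varnothing]$, with rows $T\in X_a$
and columns $W\in X_b$. Row $T$ is the function $y_T$ on $X_b$. For $|R|<a$ we have,
on $X_b$,
\begin{equation}\label{eq:count}
\sum_{i\notin R}y_{R\cup\{i\}}=(n-b-|R|)\,y_R .
\end{equation}
Indeed, at a set $W$ meeting $R$ both sides vanish, and at any other $W$ both count
the players outside $R\cup W$. The factor on the right is positive, because
$|R|<a\le n-b$. Descending from $|R|=a$, we find every $y_R$ with $|R|\le a$ in the
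row space. So the row space is $P(a,b)$. The entries and the hypothesis are
symmetric in the two slices, so the column space is $P(b,a)$. Row rank equals column
rank.
\end{proof}

\begin{theorem}[{hierarchy theorem; \cite[Theorem~5.4]{Fried}}]\label{thm:main}
For all $n,d\ge1$,
\[
\spn\{A_T(k):|T|\le d,\ 0\le k\le n-|T|\}=\bigoplus_{s=1}^nP(d,s),
\]
and this space has dimension $\displaystyle\sum_{s=1}^n\binom{n}{\min(d,s,n-s)}$.
\end{theorem}

\begin{proof}
The span is given by Lemma~\ref{lem:span} and \eqref{eq:P}, since $E_{T,0}=0$. For
the dimension, fix $s$ and put $b=\min(s,n-s)$. By \eqref{eq:easy} we have
$r(d,s)=r(d,b)$, and this is $\binom nb$ if $d\ge b$. If $d<b$, then $d+b<2b\le n$,
so Lemma~\ref{lem:swap} and \eqref{eq:easy} give $r(d,b)=r(b,d)=\binom nd$. In both
cases
\begin{equation}\label{eq:slice}
r(d,s)=\binom{n}{\min(d,s,n-s)} .
\end{equation}
Now sum over $s$.
\end{proof}

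\begin{remark}[order zero]\label{rem:zero}
It makes no difference whether $T=\varnothing$ is admitted in the theorem. For
$s\ge1$ we have $sE_{\varnothing,s}=\sum_iE_{\{i\},s}$, so by Lemma~\ref{lem:span}
the audits of order zero are combinations of those of order one.
\end{remark}

\begin{remark}[what the binomial counts]\label{rem:basis}
The proof of \eqref{eq:slice} works for all $d\ge0$ and $0\le s\le n$. Let $s\ge1$
and $m=\min(d,s,n-s)$. Then $P(m,s)\subseteq P(d,s)$, and both spaces have dimension
$\binom nm$. By the proof of Lemma~\ref{lem:swap}, the $y_T$ with $|T|=m$ span the
first, so they form a basis of both. At size $s$, then, the auditor learns exactly
one independent number for each set of $m$ players: the total size-$s$ dividend that
remains when those players leave.
\end{remark}

\begin{remark}[Gottlieb's theorem as a by-product]
For $0\le a\le b\le n$, complementing the column labels turns the inclusion matrix of
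$a$-sets in $b$-sets into the disjointness matrix of $X_a$ against $X_{n-b}$. Its
rank is therefore
$r(a,n-b)=\binom n{\min(a,n-b)}=\min\bigl\{\binom na,\binom nb\bigr\}$.
\end{remark}

\section{The ladder theorem: one limit recovers the game}\label{sec:ladder}

The second information theorem of \cite{Fried} concerns values that treat players
unequally. Its proof is independent of the previous section. For
$\lambda\in\R_{>0}^n$ write $\lambda(W)=\sum_{j\in W}\lambda_j$. The \emph{weighted
Shapley value} shares each dividend in proportion to the weights:
\[
\varphi_i^\lambda(v)=\sum_{W\ni i}\delta_W\,\frac{\lambda_i}{\lambda(W)} .
\]
We let the weights of one coalition tend to zero. This degeneration is classical: it
produces the ordered weight systems of Kalai and Samet \cite{KS}; see also
\cite{MSS}.

\begin{theorem}[{\cite[Theorem~7.1]{Fried}}]\label{thm:weighted}
The functionals $\varphi_i^\lambda$, for $i\in[n]$ and $\lambda\in\R_{>0}^n$, span
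$V_n^*$.
\end{theorem}

\begin{proof}
Fix $S\subseteq[n]$. Give weight $\varepsilon>0$ to the members of $S$ and weight $1$
to the other players. As $\varepsilon\to0$,
\[
\sum_{i\in S}\varphi_i^\lambda(v)
=\sum_{W\ne\varnothing}\delta_W\,\frac{\lambda(W\cap S)}{\lambda(W)}
\;\longrightarrow\;\sum_{W\subseteq S}\delta_W=v(S),
\]
because the ratio is $1$ when $W\subseteq S$ and at most $n\varepsilon$ otherwise. A
game annihilated by all the $\varphi_i^\lambda$ is therefore zero. As $V_n$ is
finite-dimensional, these functionals span its dual.
\end{proof}

\section{Semivalues and manipulation thresholds}\label{sec:consequences}

We record how the other statements of \cite{Fried} about spans and dimensions follow
from \S\ref{sec:hierarchy}. A \emph{semivalue} \cite{DNW} pays player $i$ the amount
$\psi_i^p=\sum_{k=0}^{n-1}p_kA_{\{i\}}(k)$, where $p_k\ge0$ and
$\sum_k\binom{n-1}kp_k=1$.

\begin{corollary}[{\cite[Theorems~3.1 and~4.2]{Fried}; cf.\ \cite{KW,ADG,HLJS}}]
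The semivalue payoffs have the same span as the functionals $E_{\{i\},s}$, for
$i\in[n]$ and $1\le s\le n$. This span has dimension $n^2-n+1$, so their common
kernel has dimension $2^n-n^2+n-2$. Furthermore,
\[
\psi_i^p=\sum_{s=1}^n\gamma_p(s)\,E_{\{i\},s},
\qquad
\gamma_p(s)=\sum_{k=s-1}^{n-1}\binom{n-s}{k-s+1}p_k,
\]
and $p\mapsto\gamma_p$ is an invertible linear map of $\R^n$.
\end{corollary}

\begin{proof}
A weight system concentrated at one $k$ pays a positive multiple of $A_{\{i\}}(k)$.
So the semivalue payoffs have the same span as the audits of order one, and
Lemma~\ref{lem:span} identifies that span. By Theorem~\ref{thm:main} and
Remark~\ref{rem:zero}, its dimension is $(n-1)n+1$. For the expansion, apply the
linear form $z^k\mapsto p_k$ to \eqref{eq:gf} with $T=\{i\}$. The vectors $p$ and
$\gamma_p$ list the values of this form on two bases, which gives invertibility.
\end{proof}

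An \emph{internal restructuring} of a coalition $C$ is a game whose dividends vanish
except on subsets of $C$. The next deduction follows the one in \cite{Fried}.

\begin{corollary}[{\cite[Theorem~8.2]{Fried}}]
Let $d\ge1$ and let $C\subseteq[n]$ have size $c\ge1$. The internal restructurings
of $C$ annihilated by every audit of order at most $d$ form a space of dimension
\[
\sum_{d<s<c-d}\left[\binom cs-\binom cd\right].
\]
This is positive if and only if $c\ge2d+2$. For $d=1$ it equals $2^c-c^2+c-2$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:span} we may replace the audits by the $E_{T,s}$ with $|T|\le d$.
On internal restructurings, $E_{T,s}$ vanishes unless $T\subseteq C$ and $s\le c$,
and in that case it is the inclusion pairing for the player set $C$. By
Theorem~\ref{thm:main} for $c$ players, the common kernel has dimension
$\sum_{s=1}^c\bigl[\binom cs-\binom c{\min(d,s,c-s)}\bigr]$. A term equals
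$\binom cs-\binom cd>0$ when $d<s<c-d$, and is zero otherwise. Such an $s$ exists
exactly when $c\ge2d+2$. For $d=1$ the sum is $(2^c-1)-(c^2-c+1)$.
\end{proof}

Taking $C=[n]$ shows that, for $d\ge1$, the audits of order at most $d$ determine the
game exactly when $d\ge\lfloor n/2\rfloor$.

\section{Concluding remarks}

The three entries of $\min(d,s,n-s)$ reflect two symmetries. Complementation
exchanges $s$ with $n-s$, and transposition exchanges degree with size. Together they
carry every case to one in which the degree is at least the size, where every
function on the slice is a polynomial of the allowed degree. Neither symmetry needs
an induction on the number of players, an inner product, or a decomposition into
irreducible representations.

\end{document}
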